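# A fourth-root law for the conservatism of tractable distributionally robust MPC with uncertain dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust Model Predictive Control scheme of Micheli, Summers and Lygeros covers the error of a learned predictor by enlarging a Wasserstein ball. We ask how close a polynomial-time controller can come to the exact worst case over the admissible predictors, for convex piecewise affine costs and Conditional Value-at-Risk constraints. Closeness is measured by the factor by which the error set must be inflated. The Wasserstein reformulation has no finite factor. For an ellipsoidal error set with $D$ parameters, decision rules of any fixed degree need a factor $\Omega(\sqrt{D/\ln D})$. We give a deterministic algorithm with factor $O(D^{1/4})$, and prove that the exponent is optimal under the randomized Exponential Time Hypothesis. The same holds for a spectral-norm ball of matrices with larger side $D$, under a bounded-rank condition. Without that condition the ball has up to $D^2$ relevant parameters. The algorithm then has factor $O(D^{1/2})$, and this exponent is optimal under the same hypothesis.

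## I. Introduction

A Model Predictive Control (MPC) scheme built from data faces uncertainty in both the disturbance distribution and the prediction model. Wasserstein ambiguity sets handle the first tractably [2]. Building on residual-based ambiguity sets [3], Micheli, Summers and Lygeros [1] handle the second by adding a term to the radius. This term is proportional to the mean distance between the decision and the recorded experiments. The construction has recently been carried over to subspace predictive control [4].

The enlarged ball lets every sample move separately, although a single model error moves all of them. Keeping this coupling leads to a robust constraint on a sum of maxima of affine functions, or on their Conditional Value-at-Risk (CVaR). The standard tractable approximations of such constraints use affine or quadratic decision rules [5], [6]. Their quality can be measured by the tightness factor [5], which is the inflation of the uncertainty set that accounts for their conservatism.

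Guarantees are known for two-stage covering problems. Affine policies lose the square root of the number of constraints [7]. Piecewise affine policies lose its fourth root when the right-hand side ranges over the nonnegative part of a Euclidean ball [8]. These results rely on monotonicity. In our problem each parameter enters arbitrarily many constraints, with arbitrary signs. The lower bounds that we know for the related $2\to1$ and $2\to4$ norms are constant or subpolynomial [9], [10].

In this work we determine the best exponent of the tightness factor that polynomial time allows. Let $D$ be the number of parameters of an ellipsoidal error set, or the larger side of the matrices in a spectral-norm ball. Section II defines a rank parameter $r$, which equals one for ellipsoids.

- We attain the factor $\lceil\min\{21r^{1/2}D^{1/4},\,51D^{1/2}\}\rceil$ and keep the finite-sample guarantee of [1]. The factor does not otherwise depend on the number of samples, the number of affine pieces or the CVaR level (Theorem 6).
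- Under the randomized Exponential Time Hypothesis, a factor $D^{1/4-o(1)}$ is necessary when $r=1$. For spectral-norm balls with unrestricted $r$, a factor $D^{1/2-o(1)}$ is necessary (Theorem 11).
- Even when $r=1$, the reformulation of [1] has no finite factor, and polynomial decision rules of fixed degree need $\Omega(\sqrt{D/\ln D})$ (Section IV).

The algorithm tests a short list of model errors. Using data vectors as trial directions is an idea that we recall from the work of Hopkins and Tiegel on $2\to q$ norms [11]. Here it is combined with a decomposition that accommodates offsets, choices among pieces and CVaR weights. The lower bound starts from the random clause sets of Dinur and Manurangsi [12]. It also uses birthday repetition [13] and the container argument of Kleitman and Winston [14].

*Outline:* Section II states the problem. Section III proves the upper and lower bounds. Section IV compares with existing reformulations on an example, and Section V concludes.

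*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The 1-Wasserstein distance is $d_W$, the Dirac distribution at $y$ is $\delta_y$, and $x_+=\max\{x,0\}$.

## II. Problem formulation

Consider the system $x_{k+1}=\bar Ax_k+\bar Bu_k+w_k$ with $n$ states and $m$ inputs. Over a horizon $T$ it reads
$$y=\bar Lz+\xi .$$
Here $y\in\mathbb R^{nT}$ stacks the future states, and $z\in\mathbb R^{n+mT}$ stacks the initial state and the inputs. The matrix $\bar L$ and the distribution $\mathbb P_{y|z}$ of $y$ are unknown.

We are given trajectories $(z^i,y^i)$, $i=1,\dots,N$, and a predictor $\hat L$. A candidate model error $\Delta$ yields the predictions and the empirical distribution
$$y^i(z,\Delta)=y^i+(\hat L+\Delta)(z-z^i),\qquad \mathbb P_\Delta(z)=\frac1N\sum_{i=1}^N\delta_{y^i(z,\Delta)} .$$

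**Assumption 1.** With probability at least $1-\alpha$, the error $\bar\Delta=\bar L-\hat L$ lies in $\gamma\mathcal B$, and $d_W(\mathbb P_{\bar\Delta}(z),\mathbb P_{y|z})\le\varepsilon_2$ for all $z$. The set $\mathcal B$ is one of the following:

- (S) the unit ball of the spectral norm;
- (E) an ellipsoid $\{\sum_{l=1}^q\theta_lE_l:\|\theta\|\le1\}$, for given matrices $E_l$.

Case (S) is what the assumptions of [1] provide. Case (E) is the usual shape of a least-squares confidence region, and the matrices $E_l$ can encode causal or Toeplitz structure.

### A. The exact distributionally robust problem

The cost $h$ and the constraint function $g$ have the form $\phi(y,z)=\max_{j\le N_j}(a_jy+b_jz+c_j)$. For a level $\beta\in(0,1]$, define
$$R_\phi(z,\Delta)=\max\Big\{\sum_ip_i\,\phi(y^i(z,\Delta),z):\ 0\le p_i\le\frac1{\beta N},\ \sum_ip_i=1\Big\},\tag{1}$$
$$\Psi_\phi(z,\gamma)=\max_{\Delta\in\gamma\mathcal B}R_\phi(z,\Delta).$$
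Thus $R_\phi$ is the $\mathrm{CVaR}_{1-\beta}$ of $\phi$ under $\mathbb P_\Delta(z)$. For the cost we take $\beta=1$, which gives the expectation.

Assumption 1 places $\mathbb P_{y|z}$ in the union of the balls of radius $\varepsilon_2$ around the distributions $\mathbb P_\Delta(z)$. The worst case over one ball adds the constant $\lambda_\phi\varepsilon_2/\beta$, where $\lambda_\phi=\max_j\|a_j\|$ [1, Theorem 8]. We absorb this constant into the offsets $c_j$. The distributionally robust problem over the union is then
$$J^*(\gamma)=\min\{\Psi_h(z,\gamma):\ z\in\mathcal Z,\ \Psi_g(z,\gamma)\le0\},\tag{2}$$
where $\mathcal Z$ is a polytope and $J^*=+\infty$ if the problem is infeasible.

With probability at least $1-\alpha$, every feasible point of (2) satisfies the true CVaR constraint, and its true expected cost is at most $\Psi_h(z,\gamma)$. This is the guarantee of [1, Theorem 7].

In case (S), the program of [1] replaces $\Psi_\phi$ by the upper bound
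$$R_\phi(z,0)+\frac{\lambda_\phi}{\beta}\cdot\frac\gamma N\sum_i\|z-z^i\| .\tag{3}$$
The radius used here cannot be reduced in general. If all $z^i$ coincide, then $\mathbb P_\Delta(z)$ is a translate of $\mathbb P_0(z)$, and the distance $\gamma\|z-z^1\|$ is attained. We therefore allow arbitrary algorithms and compare them with (2).

### B. The tightness factor

All data are rational, and running time is measured in their encoding length.

**Definition 2 (Tightness, cf. [5]).** An algorithm has tightness $\kappa\ge1$ if, given an instance and a tolerance $\epsilon>0$, it does one of the following:

- it returns a feasible point $z$ of (2) and a number $J$ with $\Psi_h(z,\gamma)\le J\le J^*(\kappa\gamma)+\epsilon$;
- it correctly reports that $J^*(\kappa\gamma)=+\infty$.

A randomized algorithm must do so with probability at least $2/3$.

Two parameters govern the answer. In case (E), set $D=q$ and $r=1$. In case (S), set
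$$D=\max\{nT,\ n+mT\},\qquad r=\min\{r_0,\ 1+\dim\operatorname{aff}(z^1,\dots,z^N)\},$$
where $r_0\ge1$ is the least integer that bounds the rank of the slopes $(a_j)_j$ for each of $h$ and $g$.

For example, $r\le mT+1$ if all experiments start from the same state, however large the plant is. Also, $r\le n$ if $h$ and $g$ each involve the state at a single time, however long the horizon is.

## III. Main results

### A. An algorithm with fourth-root tightness

In case (E) we identify $\Delta$ with its coefficient vector, so that $\mathcal B$ is the Euclidean unit ball. In both cases, $\|\Gamma\|_F\le1$ implies $\Gamma\in\mathcal B$.

Fix $z$ and $\phi\in\{h,g\}$, and write $R(\Delta)=R_\phi(z,\Delta)$. Piece $j$ evaluated at sample $i$ is an affine function of $\Delta$. Let $A_{ij}$ be its gradient. Then
$$\langle A,\Delta\rangle\le\sqrt r\,\gamma\|A\|_F\qquad\text{for all }A\in\operatorname{span}\{A_{ij}\},\ \Delta\in\gamma\mathcal B.\tag{4}$$
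In case (E) this is the Cauchy–Schwarz inequality. In case (S) we have $A_{ij}=a_j^\top(z-z^i)^\top$, so $A$ has rank at most $r$ and $\|A\|_*\le\sqrt r\|A\|_F$. For a difference of two gradients, (4) also holds with $\sqrt2$ in place of $\sqrt r$.

We first need a fixed set of directions that detects every gradient on average.

**Lemma 3.** One can construct, in time polynomial in $D$, a symmetric list $\mathcal H\subset\mathcal B$ such that, for every $A$,
$$\frac1{|\mathcal H|}\sum_{\Gamma\in\mathcal H}|\langle A,\Gamma\rangle|\ge\frac{\|A\|_F}{6\sqrt D}.$$

*Proof.* Let $D'\in[D,4D)$ be a power of four. Draw $\eta$ and $\eta'$ independently from a polynomial-size family of four-wise independent sign vectors of length $D'$ [15].

In case (E), let $\Gamma$ consist of the first $D$ entries of $\eta/\sqrt{D'}$. In case (S), let $\Gamma$ be the upper left block of $\operatorname{diag}(\eta)W\operatorname{diag}(\eta')/\sqrt{D'}$, where $W$ is a Hadamard matrix. Then $\Gamma\in\mathcal B$.

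The variable $Z=\langle A,\Gamma\rangle$ has $\mathbb EZ^2=\|A\|_F^2/D'$. The fourth moment of a linear form in four-wise independent signs is at most three times its squared variance. Applying this once in case (E), and twice with Minkowski's inequality in case (S), gives $\mathbb EZ^4\le9(\mathbb EZ^2)^2$. Hölder's inequality now gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{1/2}/3$. Let $\mathcal H$ list all outcomes and their negatives. ∎

Let $p$ be a maximizer in (1) at $\Delta=0$. Let $\ell_i$ be a piece that is active for sample $i$ at $\Delta=0$, viewed as an affine function of $\Delta$. Put $\ell=\sum_ip_i\ell_i$, so that $\ell(\Delta)=R(0)+\langle A_0,\Delta\rangle$ for some $A_0\in\operatorname{span}\{A_{ij}\}$.

The next lemma splits the passage from $0$ to another model error into moves that can be made independently of each other.

**Lemma 4.** For every $\Delta^*$ there are finitely many affine functions $\psi_e(\Delta)=\psi_e(0)+\langle B_e,\Delta\rangle$ with the following properties. Each $B_e$ is a nonnegative multiple of a difference of two gradients $A_{ij}$, each $\psi_e(0)$ is nonpositive, and
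$$R(\Delta^*)=\ell(\Delta^*)+\sum_e\psi_e(\Delta^*),\qquad R(\Delta)\ge\ell(\Delta)+\sum_e\psi_e(\Delta)_+\quad\text{for all }\Delta.\tag{5}$$

*Proof.* Let $p^*$ and $\ell_i^*$ be maximizing weights and active pieces at $\Delta^*$. Choose a coupling $\pi$ of $p$ and $p^*$ with $\pi_{ii}=\min\{p_i,p_i^*\}$. For $e=(i,i')$, set $\psi_e=\pi_{ii'}(\ell^*_{i'}-\ell_i)$. This gives the equality in (5).

For any set $E$ of pairs, $\ell+\sum_{e\in E}\psi_e$ is a convex combination of pieces evaluated at samples. Off the diagonal of $\pi$, a sample only sends mass or only receives it. The total weight on sample $i$ therefore lies between $p_i$ and $p_i^*$, and is feasible in (1). Hence $\ell+\sum_{e\in E}\psi_e\le R$ everywhere.

Taking $E=\{e:\psi_e(\Delta)>0\}$ gives the inequality in (5). Taking $E=\{e\}$ and $\Delta=0$ gives $\psi_e(0)\le0$. ∎

Set
$$\kappa=\big\lceil\min\{21\,r^{1/2}D^{1/4},\ 51\,D^{1/2}\}\big\rceil.\tag{6}$$
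For $A\ne0$, obtain $[A]$ from $A/\|A\|_F$ by rounding each entry toward zero to a multiple of $1/(\kappa D)$, and put $[0]=0$. Then $[A]\in\mathcal B$. Since there are at most $D^2$ entries, the rounding error has Frobenius norm at most $1/\kappa$. The model errors that we test are $\kappa\gamma\Gamma$, for $\Gamma$ in
$$\mathcal S_\phi(z)=\mathcal H\ \cup\ \{\pm[A_0]\}\ \cup\ \{[A_{ij}-A_{i'j'}]:\ i,j,i',j'\}.$$
This set is symmetric and can be computed in polynomial time.

**Lemma 5.** For every $z$,
$$\Psi_\phi(z,\gamma)\ \le\ \max_{\Gamma\in\mathcal S_\phi(z)}R_\phi(z,\kappa\gamma\Gamma)\ \le\ \Psi_\phi(z,\kappa\gamma).$$

*Proof.* The second inequality holds because $\mathcal S_\phi(z)\subset\mathcal B$.

For the first, write the middle term as $R(0)+P$. Fix $\Delta^*\in\gamma\mathcal B$ and apply Lemma 4. For $\Gamma\in\mathcal S_\phi(z)$, the inequality in (5) gives $\kappa\gamma\langle A_0,\Gamma\rangle\le P$. Adding that inequality at $\kappa\gamma\Gamma$ and at $-\kappa\gamma\Gamma$ shows that, for every index set $E$,
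$$\sum_{e\in E}\big(\psi_e(0)+\kappa\gamma|\langle B_e,\Gamma\rangle|\big)\le2P .$$
In particular, $P\ge0$. Since $\psi_e(0)\le0$, division by six gives
$$\sum_{e\in E}\Big(\psi_e(0)+\frac{\kappa\gamma}6|\langle B_e,\Gamma\rangle|\Big)\le\frac P3.\tag{7}$$

Let $\tau=\kappa/(36\sqrt D)$. Call $e$ *aligned* if $\langle B_e,\Delta^*\rangle>\tau\gamma\|B_e\|_F$. By (5), $R(\Delta^*)-R(0)$ is the sum of three parts, and we bound each by $P/3$.

*The linear part.* We have $\langle A_0,[A_0]\rangle\ge\|A_0\|_F/2$. By (4) and $r\le D$,
$$\langle A_0,\Delta^*\rangle\le 2\sqrt r\,P/\kappa\le P/3 .$$

*The terms that are not aligned.* Let $E$ consist of these terms, and average (7) over $\mathcal H$. By Lemma 3,
$$\sum_{e\in E}\psi_e(\Delta^*)\le\sum_{e\in E}\big(\psi_e(0)+\tau\gamma\|B_e\|_F\big)\le P/3 .$$

*The aligned terms.* If $\kappa\ge51\sqrt D$, then $\tau>\sqrt2$ and there are none. Otherwise $\kappa\ge21r^{1/2}D^{1/4}$, so $\kappa\tau\ge12r$. Suppose that the set $E$ of aligned terms is nonempty, and let $S=\sum_{e\in E}B_e$. By (4) and alignment, $\sqrt r\|S\|_F>\tau\sum_{e\in E}\|B_e\|_F$. Therefore
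$$\sum_{e\in E}\langle S,B_e\rangle=\|S\|_F^2>\frac{\tau\|S\|_F}{\sqrt r}\sum_{e\in E}\|B_e\|_F .$$
Some $e\in E$ thus has $\langle S,B_e\rangle/\|B_e\|_F\ge\tau\|S\|_F/\sqrt r$. Put $\Gamma=[B_e]$, which belongs to $\mathcal S_\phi(z)$. The rounding error is at most $1/\kappa\le\tau/(2\sqrt r)$, so
$$\frac{\kappa\gamma}6\langle S,\Gamma\rangle\ge\frac{\kappa\tau}{12\sqrt r}\,\gamma\|S\|_F\ge\sqrt r\,\gamma\|S\|_F\ge\langle S,\Delta^*\rangle .$$
Now (7) gives $\sum_{e\in E}\psi_e(\Delta^*)\le P/3$. ∎

The tested errors depend on $z$, so we use them to generate cutting planes.

**Theorem 6.** For convex piecewise affine $h$ and $g$, in both cases (S) and (E), there is a deterministic algorithm with the tightness $\kappa$ of (6). Its running time is polynomial in the size of the instance and in $\log(1/\epsilon)$. Under Assumption 1, with probability at least $1-\alpha$, any pair $(z,J)$ that it returns satisfies the true CVaR constraint and has true expected cost at most $J$.

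*Proof.* Let $\mathcal N$ consist of $\mathcal H$ and all points of $\mathcal B$ whose entries are multiples of $1/(\kappa D)$. For a rational level $J$, define
$$\mathcal P_J=\{z\in\mathcal Z:\ R_h(z,\kappa\gamma\Gamma)\le J,\ R_g(z,\kappa\gamma\Gamma)\le0\ \text{ for all }\Gamma\in\mathcal N\}.$$
This polytope is described by inequalities that each have polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it, or proves it empty, in oracle-polynomial time [16, Theorem 6.4.1].

Run that method. At each point $z$ that it queries or outputs, test membership in $\mathcal Z$, the cost inequalities for $\Gamma\in\mathcal S_h(z)$, and the constraint inequalities for $\Gamma\in\mathcal S_g(z)$. A failed test supplies a violated inequality of $\mathcal P_J$, by fixing the maximizing weights and pieces in (1).

If all tests pass, stop and *accept* $J$. By Lemma 5, $z$ is then feasible in (2) and $\Psi_h(z,\gamma)\le J$. If we never stop, all our answers were those of a separation oracle, so $\mathcal P_J$ is empty. Then $J^*(\kappa\gamma)>J$, and we *reject* $J$.

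Choose $\bar J$ of polynomial length with $|R_h|<\bar J$ on $\mathcal Z\times\kappa\gamma\mathcal B$. If $\bar J$ is rejected, report infeasibility. Otherwise bisect $[-\bar J,\bar J]$, keeping a rejected lower level and an accepted upper level, until they differ by at most $\epsilon$. Return the upper level and its point. The probabilistic statement is the guarantee of (2). ∎

In case (E), the proof uses only that each piece is affine in $z$ and in $\Delta$ separately. It therefore applies to all robust sums of maxima of the kind studied in [6], under ellipsoidal uncertainty and with decisions in a polytope.

### B. A matching lower bound

**Assumption 7 (Randomized Exponential Time Hypothesis [17]).** No bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $2^{o(\nu)}$.

We use the quasi-linear PCP theorem [18], as stated in [12, Theorem 6]. There are constants $\zeta_0>0$ and $C_0\in\mathbb N$, and a polynomial-time map from a 3-CNF formula with $\nu$ clauses to a 3-CNF formula $\Phi$ with $M\le\nu(\ln\nu)^{C_0}$ clauses, such that:

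- each variable occurs in at most $C_0$ clauses of $\Phi$;
- if the input is satisfiable, so is $\Phi$;
- otherwise, every assignment violates at least $\zeta_0M$ clauses of $\Phi$.

Taking disjoint copies, we may assume $M\ge\nu$. All asymptotics below are as $\nu\to\infty$. For an integer $t$ with $16\le t\le\nu^{1/100}$, set
$$s=\lceil\nu^{1/8}\rceil,\qquad k=s^t,\qquad Q=t\lceil\ln\nu\rceil^{C_0+1},\qquad\rho=\frac1{sQ}.$$

Consider an $s\times s$ grid. Give each cell $\omega$ a set $\mathcal T_\omega$ that contains each clause independently with probability $\rho$. With probability $1-o(1)$, all distinct cells $\omega,\omega'$ satisfy
$$\begin{gathered}|\mathcal T_\omega|=(1\pm o(1))\rho M,\qquad|\mathcal T_\omega\cap\mathcal T_{\omega'}|\le(1+o(1))\rho^2M,\\ \mathcal T_\omega\text{ and }\mathcal T_{\omega'}\text{ share at most }4C_0^2\rho^2M\text{ variables.}\end{gathered}\tag{8}$$
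Indeed, each count is a sum of indicators, each independent of all but $3C_0$ of the others, and the last count has mean at most $3C_0^2\rho^2M$. With relative tolerance $1/\ln\nu$, Chebyshev's inequality and a union bound give failure probability $O(s^4\ln^2\nu/(\rho^2M))=o(1)$. From now on we fix sets that satisfy (8).

A *vertex* is a cell $\omega$ together with an assignment to the variables of $\mathcal T_\omega$ that satisfies its clauses. Let $V$ be the set of vertices. Two vertices *conflict* if they give different values to some variable.

**Lemma 8.** There is a constant $\zeta>0$ such that, if $\Phi$ is unsatisfiable, any $p\ge sQ^2$ vertices in distinct cells contain at least $\zeta p^2$ ordered conflicting pairs.

*Proof.* Let $n_c$ be the number of these vertices whose clause set contains the clause $c$. By (8), $n_c$ has mean $(1\pm o(1))\rho p$ over the clauses, and mean square at most $(1+o(1))(\rho p+\rho^2p^2)$. Since $\rho p\ge Q\to\infty$, all but $o(M)$ clauses have $n_c\ge\rho p/2$.

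Give each variable its majority value among the vertices. This assignment violates at least $\zeta_0M/2$ clauses with $n_c\ge\rho p/2$. Every vertex that contains such a clause differs from the majority on one of its variables.

Hence at least $\zeta_0M/(2C_0)$ variables receive each of the two values from at least $\rho p/6$ vertices. Each such variable yields at least $\rho^2p^2/18$ ordered conflicting pairs. By (8), a pair is counted at most $4C_0^2\rho^2M$ times. So $\zeta=\zeta_0/(144C_0^3)$ works. ∎

A *transversal* $U$ consists of one cell from each row. A *labeling* of $U$ is a conflict-free set with one vertex in each cell of $U$. If some transversal has no labeling, then $\Phi$ is unsatisfiable and the reduction stops.

A satisfying assignment labels all transversals using only $s^2$ vertices. The next lemma shows that, for an unsatisfiable formula, even a much larger set of vertices is of little use.

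**Lemma 9.** There is an integer $K$ with $3\le K\le(t\ln\nu)^{O(1)}$ and the following properties.

1. Two independent uniform transversals share $K$ or more cells with probability at most $k^{-20}$.
2. Let $\Phi$ be unsatisfiable, and let $\Lambda\subset V$ have at most $k^9$ elements. The probability that a uniform transversal has a labeling with $K$ or more vertices in $\Lambda$ is at most $k^{-20}$.

*Proof.* Let $W$ be a set of at most $sQ^2$ cells. Then $|U\cap W|$ is a sum of independent indicators with mean at most $Q^2$. For $K\ge e^2Q^2$,
$$\Pr\{|U\cap W|\ge K\}\le(eQ^2/K)^K\le e^{-K}.\tag{9}$$
This proves part 1 once $K\ge20\ln k$.

For part 2, put $b=9\ln k$ and fix an order on $V$. Given a conflict-free set $\sigma$, start from $Y=\Lambda$. Let $Y_\omega$ be the part of $Y$ in cell $\omega$, and let $p$ be the number of occupied cells. Let $f_\omega(x)$ be the fraction of $Y_\omega$ that conflicts with $x$. While $p\ge sQ^2$, repeat the following step:

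- Take the first $x\in Y$ with $\sum_\omega f_\omega(x)\ge\zeta p$.
- If $x\notin\sigma$, delete $x$ from $Y$.
- If $x\in\sigma$, *record* $x$ and delete all vertices that conflict with it.

Such an $x$ exists. To see this, draw one vertex uniformly from each occupied cell and take expectations in Lemma 8. Each step shrinks $Y$ and preserves $\sigma\cap\Lambda\subset Y$.

Consider the potential $\Pi=\sum_\omega(1+\ln|Y_\omega|)$, summed over the occupied cells. It never increases, and it satisfies $\Pi\le e^b$ and $\Pi\le p(1+b)$. Deleting a fraction $f$ of a cell lowers its term by at least $f$, including when $f=1$. Each recording therefore lowers $\Pi$ by at least $\zeta p\ge\zeta\Pi/(1+b)$. As $\Pi\ge1$ before each step, at most $1+b(1+b)/\zeta$ vertices are recorded.

The recorded set determines the whole run. As $\sigma$ varies, the final set $W$ of occupied cells thus takes at most $e^{C_1b^3}$ values, for a constant $C_1$. If $\sigma$ labels $U$, then $|\sigma\cap\Lambda|\le|U\cap W|$. A union bound in (9) completes the proof, with $K=\lceil e^2Q^2+C_1b^3+20\ln k\rceil$. ∎

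We now pass to vectors. Let $\mathbf U=(U_1,\dots,U_t)$ consist of independent uniform transversals. A labeling of $\mathbf U$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_t)$ of labelings of its components. Let $w_\sigma\in\{0,1\}^{V^t}$ be the indicator of $\sigma_1\times\dots\times\sigma_t$, which has $k$ ones. We use two choices of a second vector:

- (a) $v_{\mathbf U}=1\in\mathbb R$;
- (b) $v_{\mathbf U}\in\{0,1\}^{k^2}$ is the indicator of $U_1\times\dots\times U_t$.

A *selection* assigns a labeling $\sigma(\mathbf U)$ to every $\mathbf U$. It defines $X=\mathbb E_{\mathbf U}[w_{\sigma(\mathbf U)}v_{\mathbf U}^\top]$. Let $G$ be a $k^2\times|V|^t$ matrix of independent random signs, and put
$$\mathrm{val}=\max_{\text{selections}}\|GX\|_* .$$

Let $N_j$ be the number of pairs $(\mathbf U,\sigma)$. By (8), a cell holds at most $2^{6\rho M}$ vertices. Since $st\rho M\le\nu/\ln\nu$,
$$N_j\le s^{st}\,2^{6st\rho M}=2^{o(\nu)},\qquad k^2|V|^t=2^{o(\nu)}.\tag{10}$$

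**Lemma 10.** Let $\Xi=K^{2t}+\sqrt\nu$. For an absolute constant $c>0$, define
$$(\mathsf{hi},\mathsf{lo})=(ck,\ \sqrt k\,\Xi)\ \text{ in (a)},\qquad(\mathsf{hi},\mathsf{lo})=(ck^2,\ k\,\Xi)\ \text{ in (b)}.$$
With probability $1-o(1)$ over $G$, we have $\mathrm{val}\ge\mathsf{hi}$ if $\Phi$ is satisfiable, and $\mathrm{val}\le\mathsf{lo}$ otherwise.

*Proof.* For a selection and a tuple $F\in V^t$, let $\mu_F$ be the probability that entry $F$ of $w_{\sigma(\mathbf U)}$ equals one. Then $\mu_F\le1/k$ and $\sum_F\mu_F=k$.

Suppose that $\Phi$ is unsatisfiable and that $\mathcal F\subset V^t$ has at most $k^8$ elements. Apply Lemma 9 to the set $\Lambda$ of vertices that occur in $\mathcal F$. For every selection,
$$\sum_{F\in\mathcal F}\mu_F\le\mathbb E_{\mathbf U}\prod_{l=1}^t|\sigma_l(\mathbf U)\cap\Lambda|\le K^t+tk^{-19}\le K^t+1.\tag{11}$$

*Choice (a).* Here $X$ is the vector $(\mu_F)$. A satisfying assignment gives a selection with $k^2$ entries equal to $1/k$, so $\|X\|=1$.

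If $\Phi$ is unsatisfiable, apply (11) to $\mathcal F=\{F:\mu_F\ge k^{-2}\}$, which has at most $k^3$ elements. The other entries contribute at most $1/k$ to $\|X\|^2$. So every selection has $\|X\|^2\le(K^t+2)/k$.

The matrix deviation inequality [19, Theorem 9.1.1] states that
$$\mathbb E\max_X\big|\,\|GX\|-k\|X\|\,\big|\le C\,\mathbb E\max_X|\langle G_0,X\rangle|,$$
where $G_0$ is a standard Gaussian vector and $C$ is absolute. Every $X$ is a convex combination of the vectors $w_\sigma$. The right side is therefore at most $C\sqrt{2k\ln(2N_j)}=o(\sqrt{k\nu})$.

By Markov's inequality, the deviation is at most $\sqrt{k\nu}$ with probability $1-o(1)$. Since $k\ge\nu^2$, both claims follow.

*Choice (b), $\Phi$ satisfiable.* The selection given by a satisfying assignment has $Gw_{\sigma(\mathbf U)}=G'v_{\mathbf U}$, where $G'$ consists of $k^2$ distinct columns of $G$. With probability $1-o(1)$, $\|G'\|=O(k)$ [19, Theorem 4.4.5].

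The quantity $\langle G',GX\rangle=\mathbb E_{\mathbf U}\|G'v_{\mathbf U}\|^2$ is a sum of $k^2$ independent terms, one per row. Each has mean $k$ and variance at most $3k^2$. The sum thus exceeds $k^3/2$ with probability $1-o(1)$. Hence $\|GX\|_*\ge\langle G',GX\rangle/\|G'\|\ge ck^2$.

*Choice (b), $\Phi$ unsatisfiable.* The entries of $X$ are nonnegative and sum to $k^2$. Let $X^\flat$ be obtained by capping each entry at $k^{-6}$. Then $\|X^\flat\|_F\le k^{-2}$, and $X-X^\flat$ has at most $k^8$ nonzero rows.

We have $\langle v_{\mathbf U},v_{\mathbf U'}\rangle=\prod_l|U_l\cap U_l'|$. By part 1 of Lemma 9, row $F$ of $X$ therefore has squared norm at most $K^t\mu_F^2+tk^{-19}$. The columns of $G$ have norm $k$. Summing over the nonzero rows and using (11) gives
$$\|G(X-X^\flat)\|_*\le k\big(K^{t/2}(K^t+1)+1\big)\le kK^{2t}.$$

For the capped part, write $\|GX^\flat\|_*=\max_{\|\Delta\|\le1}\langle G,\Delta X^{\flat\top}\rangle$. By Jensen's inequality, the expected maximum over $(X,\Delta)$ is at most $\sqrt{\pi/2}$ times its value for a Gaussian $G$. Capping is a contraction, so
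$$\|\Delta_1X_1^{\flat\top}-\Delta_2X_2^{\flat\top}\|_F^2\le2\|X_1-X_2\|_F^2+2k^{-4}\|\Delta_1-\Delta_2\|_F^2 .$$
By the Sudakov–Fernique inequality [19, Theorem 7.2.11], a centered Gaussian process with larger increments has a larger expected maximum. Hence, for independent standard Gaussian matrices $G_1$ and $G_2$, the latter of size $k^2\times k^2$,
$$\mathbb E\max_X\|GX^\flat\|_*\le\sqrt\pi\Big(\mathbb E\max_X\langle G_1,X\rangle+k^{-2}\,\mathbb E\|G_2\|_*\Big)\le\sqrt\pi\,k\big(\sqrt{2\ln N_j}+1\big).$$
This is $o(k\sqrt\nu)$, and Markov's inequality completes the proof. ∎

It remains to realize $\mathrm{val}$ as a control problem.

**Theorem 11.** Let Assumption 7 hold. There is a constant $C$ such that, with $\chi(D)=\exp(C\sqrt{\ln D\,\ln\ln D})$, no randomized polynomial-time algorithm achieves either of the following for all large $D$:

- (a) tightness $D^{1/4}/\chi(D)$, in case (S) or in case (E), on instances with $m=T=1$ and $z^1=\dots=z^N$, for which $r=1$;
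- (b) tightness $D^{1/2}/\chi(D)$, in case (S), on instances with $m=T=1$.

Both statements hold for problems with only a cost. They also hold for problems with only a CVaR constraint, at any fixed rational level $\beta\in(0,1]$.

*Proof.* Use choice (a) or (b) of $v_{\mathbf U}$ for the corresponding part. Let $n=k^2+ts^2$, and split the state as $y=(y',y'')$ accordingly. Let $e_{\mathbf U}\in\{0,1\}^{ts^2}$ concatenate the indicators of $U_1,\dots,U_t$. Put $\hat L=0$, $\mathcal Z=\{0\}$, $\gamma=1$ and $H=8k^4$.

Create one sample for each $\mathbf U$, with output $(0,He_{\mathbf U})$. In (a), its initial state is $0$ and its input is $-1$. In (b), its initial state is $(-v_{\mathbf U},0)$ and its input is $0$.

In (a), only the input column of $\Delta$ matters, and it ranges over a Euclidean ball. The same instance is therefore also of type (E), with $q=n$. In all cases $k^2\le D\le2k^2$. Define
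$$\phi(y)=\max_{(\mathbf U,\sigma)}\ \langle Gw_\sigma,y'\rangle+\langle e_{\mathbf U},y''\rangle-Hts .$$
By (10), the instance is built in time $2^{o(\nu)}$.

At the output of sample $\mathbf U$, the pieces indexed by $\mathbf U$ equal $0$, and all others are at most $-H$. The slopes have norm at most $2k^2$, and $\|v_{\mathbf U}\|\le\sqrt k$. An error with $\|\Delta\|\le2k$ thus changes each piece by at most $H/2$, so each sample attains its maximum at one of its own pieces.

For $\beta=1$ and $\kappa\le2k$, exchanging the maxima over $\Delta$ and over pieces gives
$$\Psi_\phi(0,\kappa)=\kappa\max_{\text{selections}}\left\|\mathbb E_{\mathbf U}\begin{bmatrix}Gw_{\sigma(\mathbf U)}\\ e_{\mathbf U}\end{bmatrix}v_{\mathbf U}^\top\right\|_* .$$
The lower block has nuclear norm at most $\sqrt{ts}\,\|v_{\mathbf U}\|\le\mathsf{lo}$. Hence $\kappa\,\mathrm{val}\le\Psi_\phi(0,\kappa)\le\kappa(\mathrm{val}+\mathsf{lo})$.

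Let $\kappa\le\min\{2k,\ \mathsf{hi}/(4\,\mathsf{lo})\}$. By Lemma 10, with probability $1-o(1)$,
$$\Psi_\phi(0,1)\ge\mathsf{hi}\ \text{ if }\Phi\text{ is satisfiable},\qquad\Psi_\phi(0,\kappa)\le\mathsf{hi}/2\ \text{ otherwise}.\tag{12}$$
Take $h=\phi$, $g\equiv-1$ and $\epsilon=1$. The value returned by an algorithm with tightness $\kappa$ separates the two cases.

For a level $\beta=\beta_1/\beta_2$, take $\beta_1$ copies of each sample, and $\beta_2-\beta_1$ further copies with the output replaced by $0$. When $\|\Delta\|\le2k$, the further copies have values at most $-H/2$, and the others have values at least $-H/2$. The CVaR then equals the previous mean, so (12) still holds. With $h=0$ and $g=\phi-\mathsf{hi}/2$, the algorithm must report infeasibility exactly when $\Phi$ is satisfiable.

Finally, take $t=\lceil\ln\nu/\ln\ln\nu\rceil$. Then $\Xi\le\nu^{O(1)}$ and $\ln D=\Theta(\ln^2\nu/\ln\ln\nu)$, so $\ln\Xi=O(\sqrt{\ln D\ln\ln D})$. The ratio $\mathsf{hi}/\mathsf{lo}$ is $\Theta(D^{1/4}/\Xi)$ in (a) and $\Theta(D^{1/2}/\Xi)$ in (b).

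For large $C$, an algorithm as in the statement would therefore decide satisfiability in time $2^{o(\nu)}$, with success probability at least $2/3-o(1)$. This contradicts Assumption 7. ∎

These instances have $\exp(D^{o(1)})$ samples and pieces, and the algorithm is allowed time polynomial in that size. Smaller instances suffice for the exponents. Given $\varepsilon>0$, take $t=\lceil\nu^{\varepsilon'}\rceil$ with $\varepsilon'$ small enough. Then $\Xi\le D^{\varepsilon/2}$ and $\nu\le(\ln D)^{1/\varepsilon'}$. The factors $D^{1/4-\varepsilon}$ and $D^{1/2-\varepsilon}$ are thus already excluded on instances of size quasi-polynomial in $D$.

## IV. Example

We compare the methods on a scalar plant with $T=1$. Here the spectral-norm ball is Euclidean, $r=1$ and $D=m+1$. Take $\hat L=0$, $z=0$, $y^i=0$ and $z^i=(0,-v_i)$, for unit vectors $v_i\in\mathbb R^m$.

First let $h(y)=y$, $N=2$ and $v_2=-v_1$. Then $\Psi_h(0,\gamma)=0$ for every $\gamma$, while (3) equals $\gamma$. So the Wasserstein reformulation has no finite tightness.

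Now let $h(y)=(y-\tfrac12)_+$ and $\gamma=1$. A decision rule of degree $d$ chooses polynomials $s_i$ of degree at most $d$ with $s_i(\Delta)\ge h(y^i(0,\Delta))$ on $\mathcal B$. It reports the bound $\max_{\Delta\in\mathcal B}\frac1N\sum_is_i(\Delta)$. The cases $d=1,2$ are the rules of [6].

**Proposition 12.** For every $d$ there is $c_d>0$ such that, for all large $m$ and suitable $v_1,\dots,v_N$, every rule of degree $d$ reports more than $\Psi_h(0,c_d\sqrt{m/\ln m})$.

*Proof.* Let $N=(m+1)^{d+2}$. Choose the $v_i$ so that any $j_0=\lfloor c_d'm/\ln m\rfloor$ of them form a matrix of norm at most $2$. For small $c_d'>0$, normalized random sign vectors have this restricted isometry property with positive probability [19, Theorem 10.5.11].

Let $\|\Delta\|\le\kappa$, where $16\kappa^2<j_0$. If $j\le j_0$ predictions exceed $1/2$, then $j/4\le4\kappa^2$. So at most $16\kappa^2$ samples have positive cost, and
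$$\Psi_h(0,\kappa)\le16\kappa^3/N=o(m^{-d}).$$

Restrict $s_i$ to the unit sphere of the input coefficients, with its uniform distribution. The polynomials of degree at most $d$ form a rotation-invariant space of dimension at most $(m+1)^d$. Its reproducing kernel equals that dimension on the diagonal. Since $s_i\ge0$,
$$(\max s_i)^2\le(m+1)^d\,\mathbb Es_i^2\le(m+1)^d(\max s_i)\,\mathbb Es_i .$$
At the point $v_i$ we have $s_i\ge1/2$, so $\mathbb Es_i\ge\frac12(m+1)^{-d}$. The reported maximum is at least the average of these means. ∎

On the same instances, Theorem 6 has tightness $\lceil21(m+1)^{1/4}\rceil$.

## V. Conclusions

For convex piecewise affine problems, the model-error term of [1] can be replaced by a polynomial-time test with the same finite-sample guarantee. Its tightness is $O(D^{1/4})$ for ellipsoids and for spectral-norm balls with bounded $r$, and $O(D^{1/2})$ for all spectral-norm balls. Under the randomized Exponential Time Hypothesis, neither exponent can be lowered.

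The benchmark (2) uses only Assumption 1, so further statistical information may permit better controllers. The constants in (6) are large, and in case (S) one can also solve the program of [1] and keep the better certificate. We have not determined the optimal factor for intermediate $r$. We also do not know whether the exponent $1/4$ is optimal for scalar plants with many inputs, since our hard instances have many states.
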